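# The price of a colour in generalised Rabin synthesis

Claude

*Autonomous unpublished manuscript*

Generalised Rabin(1) specifications reduce to parity games with five colours by means of a control structure whose size is independent of the state space. We determine how large a control structure must be when too few colours are available. Our control structures read only the labels of a game, accept only winning plays, work for all games with at most $N$ vertices, and may leave choices to the system. For every fixed $\omega$-regular condition and every fixed range of at least two colours that is $r\ge1$ pairs of colours too short, the optimal size is

$$\Theta\big(N(\log N)^{r-1}\big)\qquad\text{or}\qquad\Theta\big(N(\log N/\log\log N)^{r-1}\big),$$

according to whether the range has one even colour or several. For parity conditions with between $N^\varepsilon$ and $N$ odd colours, we determine the optimal size up to a constant factor in the exponent. In this range, halving the number of colours costs $N^{\Theta(\log N/\log\log N)}$ states. No complexity-theoretic assumptions are used.

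## 1 Introduction

Many synthesis procedures build a game in two steps. The automata for the individual assumptions and guarantees are first run in parallel. A *control structure* is then added, which observes their acceptance marks and emits the colours of a parity condition. This product form suits symbolic implementations, in which the number of colours determines the nesting depth of the fixed point computation.

Generalised reactivity(1) specifications (Piterman et al., 2006) need three colours. Ehlers (2010) showed that five suffice if all assumptions and guarantees have Rabin index one. He also showed that, unless P = NP, conjuncts of higher index admit no efficiently computable control structure with constantly many colours and size polynomial in the number of conjuncts.

These statements concern control structures that do not grow with the number $N$ of game vertices. If growth is allowed, counters reduce parity games all the way to safety games (Bernet et al., 2002). Following Calude et al. (2017), Jurdziński and Lazić (2017), and Bojańczyk and Czerwiński (2018), this extreme case is well understood. The smallest safety automaton that performs the reduction and accepts only winning plays has the size of the smallest *universal tree* (Czerwiński et al., 2019; Colcombet and Fijalkow, 2019).

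Less is known between the two extremes. The register games of Lehtinen (2018) reduce to $O(\log N)$ colours at quasi-polynomial cost. Parys (2020) presented them as a product with a non-deterministic parity automaton, and Daviaud et al. (2020) characterised the number of registers that a game needs. The lower bound from universal trees, however, is a bound for safety automata. It does not say what it costs to remove *some* colours. For example, how much does it cost to bring a generalised Rabin(1) specification down to three colours? And can the colours that remain help to get rid of the others?

We answer these questions for all $\omega$-regular conditions. Fix a range of at least two colours, and let $r\ge1$ be the least number of pairs of colours that must be added to it before a deterministic parity automaton can recognise the condition.

- If the range has one even colour, i.e., Rabin index one, the optimal size is $\Theta(N(\log N)^{r-1})$.
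- If it has at least two even colours, the optimal size is smaller by a factor of order $(\log\log N)^{r-1}$. For given $r$, further colours change only the constant.

We also let the number of colours grow polynomially with $N$. Out of $h\le N$ pairs of colours, $h^{1-\delta}$ pairs can then be removed at polynomial cost for each fixed $\delta>0$. Removing $h^{1-o(1)}$ pairs has super-polynomial cost.

All bounds refer to the model defined in Section 2. In particular, a control structure may not depend on the game graph or accept a losing play. It may be non-deterministic, with the choices made by the system, which in synthesis amounts to adding auxiliary outputs. The lower bounds thus cover deterministic control structures as well. For fixed conditions, they are matched by deterministic ones if $r=1$ or the range has one even colour.

Section 3 characterises optimal control structures by universal trees in which some nodes may be used repeatedly. Section 4 determines their size for fixed conditions, and Section 5 treats growing numbers of colours. Section 6 returns to generalised Rabin specifications, and Section 7 concludes.

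## 2 Preliminaries

We write $[a,b]$ for an interval of integers. Logarithms are binary. We set $\lambda(n)=\log n/\log\log n$ for $n\ge16$ and $\lambda(n)=2$ otherwise. This function is non-decreasing.

**Games** An *arena* over an alphabet $\Sigma$ is a finite directed graph without dead ends whose edges are labelled by letters. It has an initial vertex, and each vertex belongs to the *system* or to the *environment*. The system wins it for a condition $L\subseteq\Sigma^\omega$ if it can force the sequence of labels to lie in $L$.

For an interval $I$, the parity condition $P_I$ consists of the words over $I$ whose largest infinitely recurring letter is even. The winner of a parity game has a positional winning strategy (Emerson and Jutla, 1991).

**Control structures** A *control structure* $\mathcal C$ with colours in an interval $J$ is a parity automaton. It has a finite state set $Q$, a set of initial states, and transitions in $Q\times\Sigma\times J\times Q$. An infinite run is accepting if its sequence of colours lies in $P_J$.

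In the product game $G\times\mathcal C$, the players move in the arena $G$, and the system builds a run of $\mathcal C$ on the labels, one transition after each move. The system wins if this run is infinite and accepting. We call $\mathcal C$ an *$N$-reduction* for $L$ if:

1. every word accepted by $\mathcal C$ lies in $L$;
2. the system wins $G\times\mathcal C$ whenever $G$ has at most $N$ vertices and the system wins $G$ for $L$.

The first requirement ensures that every winning strategy in the product satisfies $L$. It is also necessary for this, as the arena with one system vertex and a loop for each letter shows. Apart from the choice of alphabet, the definition follows the strong separators that are suitable for parity games in the sense of Parys (2020).

We write $\mathrm{cs}_L(N,J)$ for the least number of states of an $N$-reduction for $L$ with colours in $J$.

**Ranges and excess** Adding an even number to all colours changes nothing. In proofs, we therefore normalise a range with $k+1$ even colours to

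$$J=[\iota,\kappa],\qquad \iota\in\{-1,0\},\quad \kappa\in\{2k,2k+1\}.$$

If $|J|\ge2$, the *excess* of an $\omega$-regular language $L$ over $J$ is the least $r\geq 0$ such that a deterministic parity automaton with colours in $[\iota,\kappa+2r]$ recognises $L$.

**Fact 1** (Wagner, 1979; Niwiński and Walukiewicz, 1998). *Suppose that an $\omega$-regular language $L$ has no deterministic parity automaton with colours in $[a,b]$. Then there are a finite word $w$ and non-empty finite words $w_i$, $i\in I=[a+1,b+1]$, such that $w\,w_{i_0}w_{i_1}\ldots\in L$ if and only if $i_0i_1\ldots\in P_I$.*

**Trees** A *tree of height $h$* is a finite ordered tree whose leaves all have depth $h$. Its size $|T|$ is its number of leaves. The *level* of a node is its distance from the leaves below it. Each level is ordered from left to right, and $q^{(j)}$ is the ancestor of a leaf $q$ on level $j$. We identify a node with the subtree below it. Trees of equal positive height are *concatenated* by merging their roots.

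The graph $G_T$ has the leaves of $T$ as vertices. It has an edge from $v$ to $v'$

- with letter $2j$ whenever $v^{(j)}\le v'^{(j)}$, for $0\le j\le h$;
- with letter $2j+1$ whenever $v^{(j)}<v'^{(j)}$, for $0\le j<h$.

All its infinite paths satisfy the parity condition. Indeed, if $2j+1$ were the largest recurring letter, the ancestor on level $j$ would eventually stop moving left, but would move right infinitely often.

The converse is the existence of progress measures (Emerson and Jutla, 1991; Jurdziński, 2000).

**Fact 2.** *Let a graph have at most $N$ vertices and letters in $[0,2h]$, and let the largest letter on each cycle be even. Then it has a label-preserving homomorphism into $G_T$ for some tree $T$ of height $h$ and size at most $N$.*

To obtain $T$, take the vertex set as the root. The children of a set on level $j+1$ are its strongly connected components under the letters up to $2j+1$, in topological order.

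**Starred trees** In a *starred tree*, every node other than the root is either *starred* or *plain*. Its *rank* is the largest number of starred nodes on a branch, and its *slack* is the least number of plain nodes on a branch. The root is never counted, also when a subtree is considered on its own. Rank and slack thus add up to the height. Ordinary trees are regarded as having only plain nodes.

An *embedding* $\varphi$ of a tree $T$ into a starred tree $U$ of the same height maps the root to the root and the children of each node $x$ to children of $\varphi(x)$. For siblings $x<y$, it must satisfy

$$\varphi(x)<\varphi(y),\qquad\text{or}\qquad \varphi(x)=\varphi(y)\text{ and this node is starred.}$$

If $T$ embeds into a tree $T'$ and $T'$ embeds into $U$, then $T$ embeds into $U$. We call $U$ *$N$-universal* if all trees of its height and of size at most $N$ embed into it. Let $u(N,h,k)$ be the least size of an $N$-universal starred tree of height $h$ and rank at most $k$.

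Rank zero gives the usual universal trees (Jurdziński and Lazić, 2017; Czerwiński et al., 2019).

**Fact 3.** *For $h\ge1$, we have $u(N,h,0)\le N(1+\log N)^{h-1}$, and this is tight up to a constant factor for fixed $h$. Uniformly for $h\ge2$, we have $u(N,h,0)=N^{O(\log h)}$.*

The first bound comes from the usual recursion, which puts an $N$-universal child between two copies of the list of children for $\lfloor N/2\rfloor$. For tightness, the proof of Theorem 2.3 of Czerwiński et al. gives the lower bound $g(N,h)=\sum_{d\le N}g(\lfloor N/d\rfloor,h-1)$ with $g(N,1)=N$. The last bound is their Theorem 2.2.

## 3 Control structures and starred trees

Throughout this section, $J=[\iota,\kappa]$ is normalised and has $k+1$ even colours, and $h=k+r$ with $r\ge1$. We extend the correspondence between safety automata and universal trees. Each odd colour lying between two even colours of $J$ will pay for one star per branch.

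### 3.1 Obtaining a control structure from a starred tree

Let $U$ be $N$-universal, of height $h$ and rank at most $k$. For a node $x$, let $s(x)$ count the starred nodes on the path from the root to $x$, including $x$.

We construct a control structure $\mathcal C_U$ over the alphabet $[\iota,\kappa+2r]\subseteq[-1,2h+1]$. Its states are the leaves of $U$, and all are initial. It has the following transitions from $q$ to $q'$, each of which is given a *type*:

- Type $2j$, for $0\le j\le h$. If $q^{(j)}=q'^{(j)}=x$, read $2j$ and emit $2(k-s(x))$.
- Type $2j+1$, for $0\le j<h$. If $q^{(j)}<q'^{(j)}$, read any letter $a\le 2j+1$ and emit $0$.
- Type $2j+1$, for $0\le j<h$. If $q^{(j)}=q'^{(j)}=x$ is starred, read any letter $a\le2j+1$ and emit $2(k-s(x))+1$.
- Type $-1$, present if $\iota=-1$. If $q=q'$, read $-1$ and emit $-1$.
- Type $2h+1$, present if $\kappa=2k+1$. For any $q,q'$, read $2h+1$ and emit $2k+1$.

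**Lemma 1.** *$\mathcal C_U$ is an $N$-reduction for $P_{[\iota,\kappa+2r]}$ with colours in $J$.*

*Proof.* We first show that an infinite run is accepting exactly if its largest recurring type $p$ is even. This is clear for $p\in\{-1,2h+1\}$. Otherwise, let $j=\lfloor p/2\rfloor$. Types up to $2j+1$ never move $q^{(j)}$ to the left, so this ancestor is eventually a constant node $x$.

From then on, types below $2j$ emit at most $2(k-s(x))$, because a starred proper descendant $y$ of $x$ has $s(y)>s(x)$. Type $2j$ emits exactly this colour. If $p=2j+1$, then $x$ must be starred, and type $p$ emits $2(k-s(x))+1$. The claim follows.

A letter never exceeds the type of its transition, and it equals the type if the type is even. Hence all accepted words satisfy the parity condition.

Now take a positional winning strategy in an arena with at most $N$ vertices, and consider the graph of all moves reachable under it. Delete the edges labelled $2h+1$ and read $-1$ as $0$. Fact 2 gives a homomorphism $\mu$ into some $G_T$, and $T$ has an embedding $\varphi$ into $U$.

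The system follows its strategy and keeps $\mathcal C_U$ in state $\varphi(\mu(v))$ at vertex $v$. This is trivially possible on the letter $2h+1$. For a move from $v$ to $v'$ with letter $a\le2h$, put $j=\max(0,\lfloor a/2\rfloor)$.

- If $\mu(v)^{(j)}=\mu(v')^{(j)}$, then $a$ is even or $-1$, and a transition of type $a$ is available.
- Otherwise, let $i\ge j$ be the highest level on which the ancestors differ. These ancestors are siblings in increasing order, so a transition of type $2i+1$ is available.

The play is winning, so $2h+1$ occurs finitely often. After its last occurrence, the chosen types, with $-1$ read as $0$, label a path in $G_T$. They are not eventually all $-1$, since the letters are not. The largest recurring type is therefore even. □

For comparison, the known deterministic safety construction can be applied to the lowest colours alone.

**Lemma 2.** *$P_{[\iota,\kappa+2r]}$ has a deterministic $N$-reduction with colours in $J$ and $u(N,r,0)$ states.*

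*Proof.* The states are the leaves of a smallest plain $N$-universal tree $Z$ of height $r$, starting with the leftmost one.

- On $a>2r$, return to the leftmost leaf and emit $a-2r$.
- On $-1$, stay and emit $-1$.
- On $2j\le2r$, move to the leftmost leaf below $q^{(j)}$ and emit $0$.
- On $2j+1$ with $0\le j<r$, move to the first leaf to the right of $q^{(j)}$, if there is one, and emit $0$.

The last two kinds of moves are edges of $G_Z$. Thus an infinite run is accepting exactly if its word satisfies the parity condition.

Given a positional winning strategy, define $\mu$ and $\varphi$ as before, now deleting all edges with letters above $2r$. Since $Z$ is plain, $\varphi$ is strictly increasing on each level. By induction along a play, the state at $v$ is never to the right of $\varphi(\mu(v))$. So the run is infinite. □

### 3.2 Obtaining a starred tree from a control structure

Let $I$ be an interval that contains an even number and satisfies $[1,2h-1]\subseteq I\subseteq[0,2h]$. Assume that $0\in I$ if $\iota=-1$, and that $2h\in I$ if $\kappa=2k+1$. Let $G_T^I$ be the restriction of $G_T$ to letters in $I$. We view it as an arena that belongs entirely to the environment and starts at the leftmost leaf.

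**Lemma 3.** *Let $\mathcal C$ have state set $Q$ and colours in $J$, and let it accept only words in $P_I$. Suppose that the system wins $G_T^I\times\mathcal C$ for all trees $T$ of height $h$ and size at most $N$. Then $|Q|\ge u(N,h,k)$.*

*Proof.* We may assume that all states are reachable.

*The starred tree.* The nodes of $U$ are pairs $(X,b)$ of a set of states and an even bound on the colours. The root is $(Q,2k)$.

To obtain the children of a node $(X,b)$ on level $j+1$, keep the transitions inside $X$ with letter at most $2j+1$ and colour at most $b$. List the strongly connected components $Y$ of this graph, including the trivial ones, in topological order.

- If $Y$ contains no transition reading $2j+1$, it gives the plain child $(Y,b)$.
- Otherwise, it gives the starred child $(Y,c-1)$, where $c$ is the largest colour in the component.

In the second case $c$ is odd. If it were even, a run using all transitions of the component infinitely often would accept a word outside $P_I$.

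The sets on each level partition $Q$, so $|U|\le|Q|$. Each star lowers the bound by at least two. Hence a node with non-negative bound has at most $k$ stars on its path from the root.

*The embedding.* Fix $T$ with $|T|\le N$ and a positional winning strategy in $G^I_T\times\mathcal C$. Let $H$ be the resulting graph on the reachable pairs $(v,q)$. Every edge of $G_T^I$ leaving $v$ lifts to an edge of $H$ leaving $(v,q)$. In every strongly connected subgraph of $H$ that has an edge, the largest colour is even.

For a node $x$ on level $j$ of $T$, an *$x$-edge* of $H$ is the lift of an edge between leaves below $x$ with letter at most $2j$. A set $R$ of vertices of $H$ is *$x$-closed* if

- all its vertices lie over leaves below $x$,
- one of them lies over the leftmost such leaf, and
- no $x$-edge leaves $R$.

Such a set *fits* a node $(X,b)$ on level $j$ if its states lie in $X$ and its $x$-edges have colours at most $b$. This forces $b\ge0$. Indeed, the only possible negative bound is $-2$, and it occurs only if $\iota=-1$. In that case $0\in I$, so $R$ has an $x$-edge, whose colour is at least $-1$.

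We claim that if an $x$-closed set $R$ fits $(X,b)$, then $x$ embeds into $(X,b)$ using only nodes with non-negative bounds. This is trivial on level zero. Let $x$ have level $j+1$ and children $x_1<\dots<x_m$.

Start in $R$ over the leftmost leaf, and follow $x_1$-edges into a bottom strongly connected component $R_1$ of the graph of $x_1$-edges. Take an edge labelled $2j+1$ to a leaf below $x_2$, and continue in the same way. This gives sets $R_1,\dots,R_m\subseteq R$. Each $R_i$ is $x_i$-closed, since for $j\geq1$ the letter $2j$ leads to every leaf below $x_i$.

The states of $R_i$ lie in a single component $Y_i$ from the definition of the children of $(X,b)$. The connecting paths show that $Y_1\le\dots\le Y_m$. If $Y_i=Y_{i+1}$, the connecting path stays in this component and reads $2j+1$, so the corresponding child is starred.

Moreover, $R_i$ fits the child given by $Y_i$. For a plain child this is immediate. For a starred child $(Y_i,c-1)$, the $x_i$-edges in $R_i$ have colours at most $c$. None has the odd colour $c$, as $R_i$ is strongly connected. Induction proves the claim.

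Finally, some set fits the root. If $\kappa=2k$, take all of $H$. If $\kappa=2k+1$, take a bottom component of $H$. It avoids the colour $2k+1$, and it has a vertex over the leftmost leaf because $2h\in I$.

Thus the branches of $U$ with non-negative bounds form an $N$-universal starred tree of rank at most $k$. □

### 3.3 Arbitrary $\omega$-regular conditions

**Theorem 1.** *For $h>k\geq0$,*

$$\mathrm{cs}_{P_{[0,2h]}}(N,[0,2k])=u(N,h,k).$$

*Now let $|J|\ge2$, let $J$ have $k+1$ even colours, and let an $\omega$-regular language $L$ have excess $r\ge1$ over $J$. There is an integer $C$ such that, for $N\ge C$,*

$$u(\lfloor N/C\rfloor,k+r,k)\ \le\ \mathrm{cs}_L(N,J)\ \le\ C\cdot u(CN,k+r,k).$$

*There is also a deterministic $N$-reduction for $L$ with colours in $J$ and at most $C\cdot u(CN,r,0)$ states.*

*Proof.* The equality follows from Lemmas 1 and 3.

For the upper bounds, let $\mathcal D$ be a complete deterministic automaton for $L$ with $d$ states and colours in $[\iota,\kappa+2r]$. If the system wins an arena $G$ with at most $N$ vertices, it wins the parity game $G\times\mathcal D$, which has at most $dN$ vertices. So it suffices to feed the colours of $\mathcal D$ into the $dN$-reduction from Lemma 1 or Lemma 2.

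For the lower bound, Fact 1 gives words $w$ and $w_i$ for $i\in I=[\iota+1,\kappa+2r-1]$. This interval satisfies the assumptions of Section 3.2 with $h=k+r$.

Given an $N$-reduction $\mathcal C$ for $L$, define $\mathcal C'$ over $I$ on the same states. Its initial states are those that $\mathcal C$ can reach on $w$. Each path of $\mathcal C$ reading $w_i$ becomes a transition that reads $i$ and emits the largest colour on the path. Then $\mathcal C'$ accepts only words in $P_I$.

In $G_T^I$, replace every edge labelled $i$ by a path labelled $w_i$, and add an initial path labelled $w$. Edges with the same letter and target can share their new vertices. The resulting arena has at most $C|T|$ vertices if $C\ge1+|w|+\sum_i|w_i|$, and all its plays lie in $L$.

For $|T|\le N/C$, the system therefore wins the product of this arena with $\mathcal C$. By simulating that strategy, it wins $G_T^I\times\mathcal C'$. Lemma 3 applies. □

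## 4 Removing colours from a fixed condition

It remains to estimate $u(N,h,k)$. In this section, $h$ is fixed and implicit constants may depend on it.

### 4.1 The construction

A plain universal tree provides children for each of $\log N$ scales of size. With one star per branch, there are many different small starred trees, and a tree that embeds into none of several of them must be proportionally larger. By using them in rotation, we can space the scales a power of $\log N$ apart.

**Lemma 4.** *For fixed $h>k\ge1$, we have $u(N,h,k)=O(N\lambda(N)^{h-k-1})$.*

*Proof.* Adding a new root with a single starred child shows that $u(N,h+1,k+1)\le u(N,h,k)$. So we may assume $k=1$. For large $N$, put

$$\ell=\lfloor(\log N)^{1/(2h^2)}\rfloor\ge2,\qquad \gamma=\ell^{h-2},\qquad A^*=\{1,2,4,\dots,2^{\gamma-1}\}.$$

For a tree $T$ and $a\in A^*$, let $n_a(T)$ count the nodes on level one with more than $a$ children. For non-empty $A\subseteq A^*$, define

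$$w_A(T)=\sum_{a\in A}\big(|T|/\gamma+a\cdot n_a(T)\big).$$

This weight is additive over disjoint sets $A$. For height at least two, it is also additive over the children of the root. We have $w_A(T)\ge|T|/\gamma$. Since the powers of two below a number sum to less than twice that number, we also have $w_{A^*}(T)\le3|T|$.

Let $2\le j\le h$, $|A|=\ell^{j-2}$ and $2^\gamma\le B\le3\cdot2^{h-j}N$. We construct a starred tree $U_j(A,B)$ of height $j$, rank at most one and size $O(B\lambda(N)^{j-2})$, into which all trees of height $j$ with $w_A(T)\le B$ embed. Then $U_h(A^*,3N)$ proves the lemma.

*Height two.* Here $A=\{a\}$. Give the root $\lfloor B/a\rfloor$ plain children, each with a single starred leaf. Before, between and after them, put starred children with $a$ plain leaves each. The size is at most $3B$.

If $w_A(T)\le B$, at most $B/a$ children of the root of $T$ have more than $a$ leaves. Map these to the plain children, in order, and map the others to the starred children in the corresponding gaps.

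*Height $j\ge3$.* Partition $A$ into equal parts $A_0,\dots,A_{\ell-1}$. All children of the root will be plain. We give them positions in the real interval $(0,B]$ and order them by position, breaking ties arbitrarily.

1. For each scale $\sigma=2^\gamma\ell^i\le B$ with $i\ge0$, put a copy of $U_{j-1}(A_{t\bmod\ell},2\sigma)$ at each multiple $t\sigma$ of $\sigma$.
2. For each power of two $m$ with $1\le m\le\gamma2^\gamma$, put a smallest plain $2m$-universal tree of height $j-1$ at each multiple of $m/\gamma$.

There are $O(\log N/\log\ell)=O(\lambda(N))$ scales in item 1, and each contributes $O(B\lambda(N)^{j-3})$ leaves. In item 2, there are $O(\gamma)$ values of $m$, and each contributes $O(B\gamma^{j-1})$ leaves by Fact 3. Since $\gamma^j\le\sqrt{\log N}$ and $j\ge3$, the total size is $O(B\lambda(N)^{j-2})$.

Now let $w_A(T)\le B$. Assign consecutive disjoint half-open subintervals of $(0,B]$ to the children of the root of $T$, giving a child $T'$ an interval of length $x=w_A(T')$. It suffices to embed each $T'$ into a child positioned in its own interval.

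If $x<2^\gamma$, then $|T'|<\gamma2^\gamma$. Choose the power of two $m$ with $m\le|T'|<2m$. Since $x\ge m/\gamma$, the interval contains a suitable child from item 2.

Otherwise, choose the scale with $\sigma\le x<\ell\sigma$. The interval contains $p=\lfloor x/\sigma\rfloor$ consecutive multiples of $\sigma$. As $1\le p<\ell$, they use $p$ different parts of $A$. For one of these parts, the weight of $T'$ is at most $x/p\le2\sigma$. So $T'$ embeds into the corresponding child from item 1. □

### 4.2 Optimality of the construction

Let $f(U)$ be the least size of a tree of the same height that does not embed into $U$. We call a tree attaining this size an *obstacle* for $U$. A concatenation fails to embed into $U$ as soon as one of its parts does.

**Lemma 5.** *Split the children of the root of $U$ into consecutive, possibly empty segments $S_1,\dots,S_m$. Suppose that the tree $T_i$ embeds into no member of $S_i$, except possibly the last member if that member is plain and $i<m$. Then the tree whose root has the children $T_1,\dots,T_m$ does not embed into $U$.*

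*Proof.* In an embedding, the image of $T_i$ would lie in $S_i$ or further right. This is trivial for $i=1$. If it holds for $i<m$, the image is a plain last member of $S_i$ or lies beyond $S_i$. Either way, the image of $T_{i+1}$ lies beyond $S_i$. This leaves no place for $T_m$. □

**Lemma 6.** *If $U$ has slack at least one, then $f(U)\le2|U|$.*

*Proof.* We use induction on the height. Cut the list of children after every plain child. For each segment, let $T_i$ be the concatenation of obstacles for its starred members, or a path if there are none. Lemma 5 applies.

Starred children $V$ have slack at least one, so each contributes at most $2|V|$ leaves. If there are $p\ge1$ plain children, the paths contribute at most $p+1\le2p$ leaves. If there are none, no path is needed. □

**Lemma 7.** *For every $h$, there is $\alpha_h>0$ such that every starred tree $U$ of height $h$ and slack at least $r\ge1$ satisfies*

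$$|U|\ge\alpha_h\,f(U)\,\lambda(f(U))^{r-1}.$$

*Proof.* We use induction on $h$. Lemma 6 settles $r=1$, so let $r\ge2$. Put $n=f(U)$. By decreasing $\alpha_h$, we may assume that $n$ is large. The starred children of the root have slack at least $r$, and the plain ones have slack at least $r-1\geq1$.

Put $M=(1+\log n)^{h-1}$. Consider $\sigma\ge\sqrt n$ with $\tau:=M\sigma\le n/2$. By Fact 3, there is a plain $\lfloor\sigma\rfloor$-universal tree $Z$ of height $h-1$ and size at most $\tau$. It embeds into no child $V$ with $f(V)\le\sigma$, because an obstacle for $V$ embeds into $Z$.

Give each child $V$ the weight

$$\begin{cases}0&\text{if }f(V)\le\sigma,\\ f(V)&\text{if }f(V)>\sigma\text{ and }V\text{ is starred},\\ \min(f(V),\tau)&\text{if }f(V)>\sigma\text{ and }V\text{ is plain}.\end{cases}$$

Let $W$ be the total weight. Scan the children from the left, and end a segment as soon as its weight reaches $\tau$. Together with a final, possibly empty segment of weight below $\tau$, this gives $m\le W/\tau+1$ segments.

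For the $i$th segment, let $T_i$ concatenate $Z$ with obstacles for all members $V$ of weight $f(V)$. Then $T_i$ can embed into a member only if that member is plain with $f(V)>\tau$. Such a member ends its segment and is not in the final one. Lemma 5 gives

$$n\le m\tau+W\le2W+\tau,\qquad\text{so}\qquad W\ge n/4.\tag{1}$$

Let $F^*$ and $F^\circ$ be the sums of $f(V)$ over the starred and the plain children with $f(V)>\sqrt n$, respectively. These children satisfy $\lambda(f(V))\ge\lambda(n)/2$. If $F^*\ge n/8$, induction gives

$$|U|\ge\alpha_{h-1}(n/8)(\lambda(n)/2)^{r-1},$$

as required.

Otherwise, apply (1) to $\sigma_i=\sqrt n\,M^i$ for $0\le i<t$, where $t=\lfloor\log_M(\sqrt n/2)\rfloor=\Omega(\lambda(n))$. For each $i$, we obtain

$$\sum_{V\text{ plain},\ f(V)>\sigma_i}\min(f(V),\sigma_{i+1})\ \ge\ n/8.$$

Sum these inequalities. For a fixed $V$, the terms with $\sigma_{i+1}<f(V)$ add up to at most $2f(V)$, and there is at most one further term. So $V$ contributes at most $3f(V)$, and $F^\circ\ge tn/24$. Induction now gives

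$$|U|\ge\alpha_{h-1}F^\circ(\lambda(n)/2)^{r-2}=\Omega(n\lambda(n)^{r-1}).\qquad\square$$

An $N$-universal starred tree has $f(U)>N$. So Lemma 7 matches Lemma 4 for $k\ge1$, while Fact 3 covers $k=0$. With Theorem 1, this proves our first main result.

**Theorem 2.** *Fix an interval $J$ of at least two colours and an $\omega$-regular language $L$ of excess $r\ge1$ over $J$. As $N\to\infty$,*

$$\mathrm{cs}_L(N,J)=\begin{cases}\Theta\big(N(\log N)^{r-1}\big)&\text{if }J\text{ has one even colour},\\[2pt] \Theta\big(N(\log N/\log\log N)^{r-1}\big)&\text{if }J\text{ has at least two.}\end{cases}$$

*In both cases, there are deterministic $N$-reductions of size $O(N(\log N)^{r-1})$.*

## 5 On letting the number of colours grow with the game

The constants in Theorem 2 depend on the condition. We now consider reductions from $P_{[0,2h]}$ to the colours $[0,2k]$ when $h$ grows polynomially with $N$. By Theorem 1, their optimal size is $u(N,h,k)$.

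**Theorem 3.** *Fix $\varepsilon>0$. For large $N$, uniformly for $N^\varepsilon\le h\le N$ and $1\le k<h$,*

$$u(N,h,k)=N^{\Theta(\log h/\log(1+K))},\qquad\text{where }K=\frac{\log h}{\log(h/k)}.$$

In this range of $h$, the formula has the following consequences:

- The optimal size is polynomial if and only if $h-k\le h^{1-\Omega(1)}$.
- Keeping a fixed fraction of the colours, strictly between zero and one, costs $N^{\Theta(\log N/\log\log N)}$ states.
- For $k\le h^{1-\Omega(1)}$, the cost is $N^{\Theta(\log N)}$, as for a reduction to safety games.

For the proof, put $r=h-k$. We have $K\ge1$ and

$$h/(2r)\le K\le(h/r)\log h.\tag{2}$$

These bounds follow from $-\log(1-x)\ge x$ and, for $x\le1/2$, from $-\log(1-x)\le2x$.

We may assume $k,r\ge h^{3/4}$. Indeed, $u$ is non-increasing in $k$, and it lies between $N/2$ and $N^{O(\log h)}$ by Lemma 6 and Fact 3. The claimed exponent is $\Theta(1)$ for $r\le\lceil h^{3/4}\rceil$ and $\Theta(\log h)$ for $k\le\lceil h^{3/4}\rceil$. So these two ranges follow from their endpoints.

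### 5.1 The upper bound

We put one large child between repeatable small ones, a shape that also underlies the Strahler-universal trees of Daviaud et al. (2020). In addition, we guess, modulo a small number $p$, the levels on which the large subtrees branch. Set

$$t=\lceil\sqrt K\rceil,\qquad p=\lceil t(h/k)^2\rceil,\qquad \ell=\lceil\log N/\log(t+1)\rceil.$$

We define starred trees $V_{i,j}$ of height $j\le h$. Let $V_{0,j}$ be a plain path. For $i\ge1$ and a set $R$ of $t$ residues modulo $p$, let $V_{i,0}$ and $V^R_{i,0}$ be leaves. The root of $V^R_{i,j+1}$ has

- a single starred child $V^R_{i,j}$, if $j\bmod p\in R$;
- otherwise, a starred child $V_{i-1,j}$, a plain child $V^R_{i,j}$, and a starred child $V_{i-1,j}$, in this order.

Finally, $V_{i,j+1}$ is the concatenation of the trees $V^R_{i,j+1}$ over all $R$.

**Universality** We show by induction on $i$ that $V_{i,j}$ is $(t+1)^i$-universal. This is clear for $i=0$. For $i\ge1$, take a tree of at most this size, and call a node *heavy* if it has more than $(t+1)^{i-1}$ leaves.

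At most $t$ heavy nodes have no heavy child, so fewer than $t$ nodes have several heavy children. Choose $R$ to contain the residues of all levels on which heavy siblings occur.

The tree now embeds into $V^R_{i,j}$ from the top down. On a level with residue in $R$, send all siblings to the single starred child. On any other level, send the heavy sibling, if there is one, to the middle child. The remaining siblings embed into the outer children by induction on $i$.

**Rank** On a branch of $V_{\ell,h}$, the first index drops at most $\ell$ times, at the cost of one star each. The other stars lie in at most $\ell$ stretches on which $R$ is fixed. A stretch of $y$ levels has at most $t(y/p+1)$ of them. The rank is therefore at most

$$th/p+\ell(t+1)\ \le\ k-kr/h+\ell(t+1).$$

This is at most $k$ for large $N$, because $kr/h\ge h^{3/4}/2$, whereas $\ell(t+1)\le h^{1/8+o(1)}$ by (2).

**Size** Let $v_i=\max_j|V_{i,j}|$. Then $v_i\le3h\binom pt v_{i-1}$. Put $x=\log(h/k)=(\log h)/K$.

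- If $x\ge1$, then $\binom pt\le(2e\cdot4^x)^t=2^{O(xt)}=h^{O(1)}$.
- If $x<1$, then $4^x\le1+3x$, so $p\le4t$ and $p-t\le1+3xt$. Hence $\log\binom pt\le(1+3xt)\log(4t)$. This is $O(\log h)$, since $t\log(4t)=O(K)$ and $\log(4t)=O(\log h)$.

Thus $v_\ell=h^{O(\ell)}$. As $\ell=O(\log N/\log(1+K))$, the upper bound follows.

### 5.2 The lower bound

For parameters $t,z\geq 1$, we define random trees $T_i^j$ of height $j$. If $i=0$ or $j=0$, the tree is a path. Otherwise:

1. Take a path, the *spine*, from the root down to level $j'=\max(0,j-z)$. Attach a copy of $T_{i-1}^{j'}$ rooted at its end.
2. Repeat $t$ times: choose $d\in[j',j-1]$ uniformly, and add a copy of $T_{i-1}^d$ as a right sibling of the spine node on level $d$. We call these copies *side trees*.

All choices and copies are independent. The size is at most $(t+1)^i$. We put $\ell=\lfloor\log N/\log(t+1)\rfloor\le\log N$.

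Let $U$ have height $j$, and suppose that an embedding maps the end of the spine to a node $y$. If the ancestor of $y$ on level $d$ is plain, every side tree on level $d$ must embed into a right sibling of that ancestor. Call a side tree *compatible with $y$* if it satisfies this requirement or the ancestor on its level is starred. For fixed $y$, the right siblings on all levels have total size at most $|U|$.

In each of two cases, we choose $D\ge\sqrt h$ and prove

$$\Pr[T_i^j\text{ embeds into }U]\le|U|/D^i\tag{3}$$

for a suitable class of starred trees $U$, by induction on $i\le\ell$. The case $i=0$ is trivial. In the induction step, we may assume $|U|\le D^i$.

**Case 1: $k\le h/(\log N)^3$.** Take $D=\sqrt h$, $z=\lfloor h/\log N\rfloor$ and $t=\lceil K\rceil$. We prove (3) for $U$ of rank at most $k$ and height $j\ge iz$.

All attached copies have height at least $(i-1)z$, so the induction hypothesis applies to them. Fix $y$. At most $k$ of the $z$ possible levels carry a starred ancestor of $y$. A side tree is therefore compatible with probability at most

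$$\frac{k+|U|/D^{i-1}}z\le\frac{2k}z\le\sqrt{k/h}.$$

All $t$ side trees are compatible with probability at most $(k/h)^{K/2}=1/D$. Independently, the copy at the end of the spine embeds into $y$ with probability at most $|y|/D^{i-1}$. Summing over the nodes $y$ on level $j'$ gives (3).

**Case 2: $k>h/(\log N)^3$.** Take $D=\lfloor r/(2\log N)\rfloor$, $z=h$ and $t=\lceil(h/D)(\log N)^2\rceil$. We prove (3) for $U$ of height $j\le h$ and slack at least $2Di$.

The spine now ends in a leaf. Fix a leaf $y$ of $U$, and consider the $2D$ highest plain nodes on its branch. Their right siblings have slack at least $2D(i-1)$. By induction, a side tree is incompatible with probability at least

$$\frac{2D-|U|/D^{i-1}}j\ge\frac Dh.$$

A union bound over $y$ bounds the probability in (3) by $|U|e^{-tD/h}\le|U|\,2^{-(\log N)^2}$. This is at most $|U|/D^i$, since $D\le N$ and $i\le\log N$.

**Conclusion of the proof** In both cases, (3) applies with $i=\ell$ to every $U$ of height $h$ and rank at most $k$. If $U$ is $N$-universal, the probability is one, so $|U|\ge h^{\ell/2}$.

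In both cases, we also have $t+1\le N$ and $\log(t+1)=O(\log(1+K))$. This is immediate in Case 1. In Case 2, it follows from $t=O((h/r)(\log N)^3)$, from (2), and from $K\ge\varepsilon\log N/(3\log\log N)$. Hence $\ell=\Omega(\log N/\log(1+K))$, which completes the proof of Theorem 3. □

## 6 On the consequences for generalised Rabin specifications

Consider a specification

$$(a_1\wedge\dots\wedge a_{n_a})\to(g_1\wedge\dots\wedge g_{n_g})$$

whose conjuncts are deterministic automata. Their parallel composition gives an arena, which we label by sets of acceptance marks. Once the numbers of conjuncts and their acceptance types are fixed, the winning condition is a fixed language over these sets. Theorem 2 applies to it, with $N$ bounding the size of the arena.

Suppose that such a condition has a deterministic automaton with colours $[0,2m]$, and that its restriction to some $2m+1$ letters is $P_{[0,2m]}$. The latter needs $m+1$ even colours (Wagner, 1979). So the excess over a range with $e\le m$ even colours is $m+1-e$. Two cases are of particular interest.

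- **Generalised Rabin(1) conditions** with $n_a,n_g\ge1$ have $m=2$. The automaton is that of Ehlers (2010). For the restriction, let letter 0 carry no marks and letter 1 all Büchi marks of the assumptions. Letter 2 adds those of the guarantees. Letter 3 adds a co-Büchi mark of a guarantee, and letter 4 adds one of an assumption.
- **Conjunctions of $m$ one-pair Streett guarantees** have conjuncts of Rabin index at most two, and they underlie the negative result of Ehlers. The index appearance record gives an automaton with colours $[0,2m]$ (see, e.g., Křetínský et al., 2017, for the dual Rabin case). Conversely, $P_{[0,2m]}$ is a Streett condition with $m$ pairs.

For fixed numbers of conjuncts, we obtain the following optimal sizes.

| Condition | Available colours | Optimal size |
|---|---|---|
| Generalised Rabin(1) | $[0,4]$ | $\Theta(1)$ (Ehlers, 2010) |
| Generalised Rabin(1) | $[0,2]$, $[0,3]$, $[1,4]$ or $[1,5]$ | $\Theta(N)$ |
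| Generalised Rabin(1) | $[0,1]$, $[1,2]$ or $[1,3]$ | $\Theta(N\log N)$ |
| $m\ge3$ Streett pairs | $[0,4]$ | $\Theta\big(N(\log N/\log\log N)^{m-3}\big)$ |

The first three rows are attained by deterministic control structures. Giving up just one of the five colours already costs as much, up to a constant, as going down to the colours $[0,2]$ of generalised reactivity(1). The last row is an unconditional, quantitative counterpart of the negative result of Ehlers, for control structures that depend only on $N$ and the acceptance condition.

## 7 Conclusion

We have characterised the control structures that reduce the number of colours by universal starred trees. This gives their optimal size up to a constant for every fixed $\omega$-regular condition and every range of at least two colours. It also gives the optimal exponent up to a constant for parity conditions with between $N^\varepsilon$ and $N$ odd colours.

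The improved upper bounds use choices made by the system, and we have not determined whether deterministic control structures can match them. For a fixed condition, the remaining gap is at most a factor of order $(\log\log N)^{r-1}$. The lower bounds concern the product form of the reduction and do not restrict algorithms that inspect the game graph.
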